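# Provable Misattribution of Propagating Sampling Bias in Low-Order Prediction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of model predictions are used to decide whether a model is biased, and also whose training data should be repaired. We ask whether the second use is justified when the classifier can represent the population but not the bias. Differential sampling bias is injected into the intersection of $k$ independent traits of prevalence $\pi$, a logistic regression with all interactions up to order $d$ is fitted, and Bias Scan audits its predictions. We find sharp thresholds for the subgroup reported with unlimited data. For majority traits and weak bias, it always contains the biased subgroup, and equals it once $d/k$ passes $1-\sqrt\pi$. For minority traits and bias of any strength, the threshold for exact recovery is $\max(1/2,1-\sqrt\pi)$. Below an explicit threshold between $1/3$ and $1/2$, subject to a parity condition when $\pi>3/8$, the reported subgroup is *disjoint* from the biased one. Finally, we give a modified scan that recovers the biased subgroup for every $d\ge1$. For minority traits, it uses a nearly optimal amount of test data.

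## 1 Introduction

Bias can enter a machine learning pipeline at one stage and be noticed at another. Ravishankar, Mo, McFowland, and Neill (2023) made this precise for **differential sampling bias**, which multiplies the odds of the outcome by $\Delta>1$ in one subgroup of the training data. They proved that the bias passes through a consistent classifier and is detected by Bias Scan (Zhang and Neill 2016). They also suggested that a bias, once characterized, could be corrected by resampling.

Resampling requires knowing which records are biased, and one of their experiments raises a doubt about this. When bias against white females was passed through a logistic regression without interactions, the overlap between the reported and biased subgroups stalled near 0.4. Adding the right interaction by hand fixed the problem, but that requires knowing the answer. This leads to our question: **how many orders of interaction must a classifier have for the audit to name the right subgroup, and whom does the audit name otherwise?**

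One might expect that a subgroup defined by $k$ traits needs order $k$, and that a lower order merely enlarges the reported subgroup. Both expectations are wrong. A constant fraction of $k$ suffices, and with too few interactions the audit can name a subgroup that contains no biased record at all.

Our **problem setup** keeps the four stages of Ravishankar et al.: bias injection, training, prediction, and auditing. We replace their consistent classifier with an order-$d$ logistic regression. Attributes are independent, the model is correct for the unbiased population, data are unlimited, and the scan is maximized exactly. Thus confounding, noise, and local optima play no part. Our **contributions** are as follows:

1. We derive a closed-form approximation to the Bias Scan score under an order-$d$ classifier, with an explicit error bound.
2. For majority traits and weak bias, we show that the scan reports a superset of the biased subgroup, and we determine the order needed for exact recovery to within one.
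3. For minority traits and any $\Delta$, we prove sharp transitions between disjoint, enlarged, and exact reports.
4. We give an audit that recovers the biased subgroup at every order, together with a lower bound on the test data that any audit needs.

## 2 Related Work

**Bias propagation:** The closest work is Ravishankar et al. (2023). Their theorems assume consistency and concern detection, while misspecification and overlap appear only in their experiments. Stanley et al. (2025) observe label bias spreading beyond the affected subgroup in medical imaging. Rahul et al. (2026) show that audits can mistake additive effects for interactions. None of these works characterizes which subgroup an auditor reports after the bias has spread.

**Recovery guarantees for subgroup scans:** McFowland, Somanchi, and Neill (2018) give conditions under which a multidimensional subset scan exactly identifies the subgroup affected by a treatment. Ali, Cauchois, and Duchi (2022) study recovery of a subpopulation on which a model fails. In both, the signal is supported on the target subgroup. Here the training step spreads it over the whole population.

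**Techniques:** We use the biased Fourier basis (O'Donnell 2014), a self-concordance argument for logistic loss (Bach 2010), and the linearity behind fast subset scanning (Neill 2012). Our scores are weighted Krawtchouk polynomials. Their asymptotics are well studied (Ismail and Simeonov 1998; Baik et al. 2007), and we prove the uniform bounds we need directly. The normalization in our modified scan is a matched-filter idea, also used for source localization in brain imaging (Pascual-Marqui 2002). We combine it with a median-of-means tournament (Lugosi and Mendelson 2020).

## 3 Preliminaries

### Notations

The attributes $X_1,\dots,X_Q$ take values in finite sets $V_1,\dots,V_Q$, and the outcome $Y$ is binary. Let $rect(X)$ be the set of **rectangular** subgroups $R=R_1\times\dots\times R_Q$ with $\emptyset\ne R_j\subseteq V_j$.

The biased subgroup is $S\in rect(X)$, with $S_j\ne V_j$ exactly for $j\le k$. We call the event $X_j\in S_j$ the $j$th **trait**. A subgroup is **pure of type $(a,b)$** if it affirms $a$ traits ($R_j=S_j$), negates $b$ traits ($R_j=V_j\setminus S_j$), and has no other restriction. Thus $S$ has type $(k,0)$, and a pure subgroup is disjoint from $S$ exactly when $b\ge1$.

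Inner products and norms are in $L^2$ of the test covariate distribution. We write $[z^d]$ for the coefficient of $z^d$, and $[z^{\le d}]$ for the sum of the coefficients of degree at most $d$.

### Bias Scan

Given test data $D=\{(x_i,y_i)\}$ and predictions $\tilde p(x_i)$, Bias Scan maximizes over $rect(X)$ the score for over-estimation,
$$F(R)=\sup_{0<q\le1}\sum_{i:\,x_i\in R}\big(y_i\log q-\log(1-\tilde p(x_i)+q\,\tilde p(x_i))\big).$$

## 4 Differential Sampling Bias in Low-Order Models

In the training distribution, the odds of $Y=1$ given $X=x$ are multiplied by $\Delta>1$ for $x\in S$. The test distribution is unbiased.

**Definition 1.** Let $\mathcal L_d$ be the span of all functions of at most $d$ attributes. The **order-$d$ classifier** is the unpenalized maximum likelihood fit with log-odds in $\mathcal L_d$.

The population log-likelihood is strictly concave, so the fit converges to its maximizer as the training data grow. From now on, $\tilde p$ denotes these limiting predictions. As $|D|\to\infty$, $F(R)/|D|$ converges to
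$$f(R)=\max_{0<q\le1}\mathbb E\big[\mathbf 1_R(X)\big(Y\log q-\log(1-\tilde p(X)+q\,\tilde p(X))\big)\big].$$

**Definition 2.** A subgroup is **reported** if it maximizes $f$ over $rect(X)$.

With probability tending to one, the maximizer of $F$ is a reported subgroup.

## 5 Theoretical Results

We prove four theorems. **Theorem 1** gives the score in closed form. **Theorems 2 and 3** identify the reported subgroup for majority and minority traits. **Theorem 4** repairs the audit. They rely on **three assumptions**:

- **(A1)** *Low order:* the classifier has order $d$, where $1\le d\le k$.
- **(A2)** *Independence:* the attributes are independent, have full support, and have the same distribution in training and test data. Each trait has probability $\pi$.
- **(A3)** *Equal risk:* $\mathbb P(Y=1\mid X=x)=p\in(0,1)$ for all $x$.

The training probabilities are then $p+\delta\mathbf 1_S$, where
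$$\delta=\kappa v,\qquad v=p(1-p),\qquad \kappa=\frac{\Delta-1}{\Delta p+1-p}<\min(\Delta-1,\,1/p).$$
Put $s=\sqrt\pi$, $c=\sqrt{1-\pi}$, $\lambda=c^2/s^2$, and
$$u(z)=s(1+\lambda z),\qquad w(z)=c(1+z),\qquad A(a,b)=[z^{\le d}]\,u(z)^a\,w(-z)^b.$$
Finally, let
$$N=\sum_{i\le d}\binom ki\lambda^i,\qquad N'=\sum_{i\le d}\binom ki\max(\lambda,\lambda^{-1})^i,\qquad \tau=\pi^kN=\mathbb P(\mathrm{Bin}(k,1-\pi)\le d).$$

**Theorem 1.** *Under (A1)–(A3), $\max_R f(R)>0$, so the Bias Scan score eventually exceeds any fixed threshold. If $\epsilon=\kappa\pi^k\sqrt{NN'}\le1/3$, then every pure $R$ of type $(a,b)$ satisfies*
$$(1-\epsilon)\big(A(a,b)-\epsilon\sqrt N\big)_+\le\frac{\sqrt{2vf(R)}}{\delta\pi^k}\le\frac{\big(A(a,b)+\epsilon\sqrt N\big)_+}{1-\epsilon}.$$

For weak bias this gives $f(S)\approx\delta^2\pi^k\tau^2/(2v)$, which is $\tau^2$ times the score under a consistent classifier. The bias is always detected, but $S$ must now compete with all other types $(a,b)$.

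**Theorem 2.** *Assume (A1)–(A3) and $\pi\ge1/2$. There is $\Delta_0(k,d,\pi)>1$ such that, for $1<\Delta<\Delta_0$, every reported subgroup contains $S$ and has probability $\pi^a$, where*
$$\min\Big(k,\ \frac{d-1}{1-\sqrt\pi}\Big)\le a<\frac{d}{1-\sqrt\pi}.$$
*In particular, $S$ is the only reported subgroup if $d\ge(1-\sqrt\pi)k+1$, and $S$ is not reported if $d\le(1-\sqrt\pi)k$.*

For balanced traits, an order-$d$ model therefore lets the auditor resolve about $(2+\sqrt2)d$ traits.

For minority traits, define
$$r_u=\frac{s}{1+s},\qquad r_w=\frac{1-c}{c},\qquad r_+=\frac{s(c+s)}{c(c-s)},$$
$$\mathcal U(\rho)=\min_{r_u\le r\le1}\log\frac{u(r)}{r^\rho},\qquad \mathcal G(\rho)=\min_{r_w\le r\le r_+}\log\frac{w(r)}{r^\rho}.$$
These are the exponential growth rates of the largest $|A|$ among supersets of $S$, and among subgroups that mostly negate traits. The equation $\mathcal G=\mathcal U$ has a unique root $\rho^*=\rho^*(\pi)$ in $(0,1)$, and
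$$\rho^*=\tfrac12\ \text{ for }\tfrac14\le\pi<\tfrac12,\qquad \tfrac13<\rho^*<\tfrac12\ \text{ for }\pi<\tfrac14,\qquad \lim_{\pi\to0}\rho^*=\tfrac13. \tag{1}$$

**Theorem 3.** *Assume (A1)–(A3). Fix $\pi<1/2$, $p$, and any $\Delta>1$, and let $k\to\infty$ with $d/k\to\rho\in(0,1)$. For all large $k$:*

1. *If $\rho<\rho^*$, every reported subgroup is **disjoint** from $S$. It lies in a pure subgroup that negates more traits than it affirms. When $\pi>3/8$ and $\rho\le\pi$, we require $d$ to be even.*
2. *If $\rho^*<\rho<1-\sqrt\pi$, every reported subgroup **strictly contains** $S$. It has probability $\pi^a$ with $a=(1+o(1))\,d/(1-\sqrt\pi)$.*
3. *If $\rho>\max(\rho^*,1-\sqrt\pi)$, the only reported subgroup **is** $S$.*

The following table summarizes the two theorems in terms of $\rho=d/k$, under their respective hypotheses.

| Prevalence | Disjoint | Strict superset | Exact |
|---|---|---|---|
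| $\pi\ge1/2$ | never | $\rho<1-\sqrt\pi$ | $\rho>1-\sqrt\pi$ |
| $1/4\le\pi<1/2$ | $\rho<1/2$ | no such phase | $\rho>1/2$ |
| $\pi<1/4$ | $\rho<\rho^*$ | $\rho^*<\rho<1-\sqrt\pi$ | $\rho>1-\sqrt\pi$ |

The recovery threshold jumps from about $0.293$ to $1/2$ as soon as the traits become minority traits. The fitted log-odds are a degree-$d$ polynomial in the number of traits an individual has, and a polynomial fitted to a spike oscillates elsewhere. For minority traits, the oscillations fall on subgroups so much larger than $S$ that they supply more evidence than $S$ does. Predictions there are truly inflated, but the training records there are unbiased.

We now repair the audit. Let $\Pi$ be the orthogonal projection onto $\mathcal L_d$, and let $\psi_R=\Pi\mathbf 1_R/\|\Pi\mathbf 1_R\|$. Computing $\psi_R$ requires only $d$ and the covariate distribution.

The **projected scan** splits the test data into $L$ blocks of size $n$. On each block it computes the average $T(R)$ of $(\tilde p(x_i)-y_i)\psi_R(x_i)$. It returns $R$ if each of the inequalities $T(R)>2/\sqrt n$ and $T(R)>T(R')$, for $R'\ne R$, holds on more than half of the blocks. If there is no such $R$, it returns nothing.

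**Theorem 4.** *Assume (A1)–(A3), and let $\mu$ be the smallest probability of an attribute value. If*
$$n\ge\frac{16k}{\mu\pi d}\cdot\frac1{\delta^2\pi^k\tau},\qquad L\ge8\log\frac{|rect(X)|}{\alpha},$$
*then the projected scan returns $S$ with probability at least $1-\alpha$. When predictions equal the true probabilities, it returns nothing with probability at least $1-\alpha$.*

*Conversely, let $\pi\le1/2$. Suppose an auditor sees only the predictor, the covariate distribution, and the test data. To distinguish this setting from every unbiased order-$d$ logistic population, with both error probabilities at most $1/3$, it needs*
$$|D|\ge\frac{2v}{9(2+3\log\Delta)}\cdot\frac1{\delta^2\pi^k\tau}.$$

In the regime of Theorem 3, with $\mu$ fixed, the required sample size is exponential in $k$, and the two bounds differ only by a factor $O(\log|rect(X)|)$.

Identification of $S$ needs neither (A2) nor (A3). The next observation uses only the fact that logistic regression is multiaccurate on its features (cf. Hébert-Johnson et al. 2018).

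**Proposition 1.** *Assume (A1) and $0<\mathbb P(Y=1\mid X)<1$. Let the training and test covariate distributions $\tilde f_X$ and $f_X$ have full support. Then*
$$\mathbb E\Big[\frac{\tilde f_X(X)}{f_X(X)}\,(\tilde p(X)-Y)\,\mathbf 1\{X_j=\ell\}\Big]$$
*is positive for $\ell\in S_j$ and zero for $\ell\notin S_j$.*

All proofs are in the Technical Appendix.

## 6 Examples

These examples are calculated by hand. We ran no experiments on data.

### Two traits and main effects

Let $k=2$ and $d=1$. The competing values are $A(1,0)=1/\sqrt\pi$ and $A(2,0)=2-\pi$. Weak bias is therefore attributed to $S$ when $\pi>(3-\sqrt5)/2\approx0.38$. Below that prevalence, the best pure subgroup affirms a single trait and has overlap $\pi$ with $S$. This resembles the plateau seen by Ravishankar et al., although their data do not satisfy our assumptions.

### Eight traits and pairwise interactions

Let $k=8$, $d=2$, and $\pi=1/4$, and take any $p\ge1/4$ and any $\Delta>1$. Then $N=N'=277$, $\epsilon<0.017$, and $\epsilon\sqrt N<0.29$. We have $A(a,0)=2^{-a}\big(1+3a+9\binom a2\big)$, and for $b\ge1$,
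$$A(a,b)=2^{-a}(3/4)^{b/2}\Big(9\tbinom a2-3a(b-1)+\tbinom{b-1}2\Big).$$

| Subgroup | Value of $A$ |
|---|---|
| $S$, of type $(8,0)$ | 1.08 |
| Best superset, of type $(3,0)$ | 4.63 |
| Any type with $a,b\ge1$ | at most 3.38 |
| Any type $(0,b)$ with $b\le7$ | at most 5.49 |
| Type $(0,8)$ | 6.64 |

Theorem 1 gives a normalized score above 6.2 for type $(0,8)$, and below 5.9 for every other type. By Lemma 1 in the appendix, type $(0,8)$ is the only reported subgroup. Thus **bias against the people with all eight traits is reported as bias against the people with none of them**, who make up 10% of the population.

## 7 Conclusion

Detecting a propagated bias and locating its source are different tasks. Under a low-order classifier, Bias Scan always succeeds at the first. It succeeds at the second only above a sharp interaction order, and for minority traits it can point to an entirely different population. An audit that accounts for the model class avoids this error.

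Our thresholds assume independent traits of equal prevalence and a constant true risk. We have not treated strong bias against majority traits, the boundary values of $\rho$, or odd $d$ when $3/8<\pi<1/2$ and $\rho\le\pi$. The projected scan is analyzed as an exhaustive search, and we leave an efficient version open.

## Technical Appendix

### Derivation of the Population Score

Let $\Lambda(t)=\log(1-p+pe^t)-pt$ and $\phi=\Lambda'$. Then $\Lambda$ is strictly convex, $\Lambda(0)=\phi(0)=0$, and $\phi(\log\Delta)=\delta$. Since $\phi'(0)=v$ and $|\phi''|\le\phi'$,
$$ve^{-|t|}\le\phi'(t)\le ve^{|t|}. \tag{2}$$

Let $g\in\mathcal L_d$ be the fitted log-odds minus the true log-odds, so that $\tilde p=p+\phi(g)$. It is the unique minimizer over $\mathcal L_d$ of the loss $\mathbb E[\Lambda(g)-\delta\mathbf 1_Sg]$. With $h=\Pi\mathbf 1_S$, the first-order condition is
$$\Pi\phi(g)=\delta h. \tag{3}$$

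Conditional expectation given the $k$ trait indicators preserves $\mathcal L_d$ and, by Jensen's inequality, does not increase the loss. Permuting the indicators preserves the loss. By uniqueness, $g$ depends only on the number of traits present.

Let $g_0$ be the value of $g$ on $S$. Taking the inner product of (3) with $g$ gives
$$\mathbb E[g\phi(g)]=\delta\pi^kg_0,\qquad\text{so}\qquad 0\le g_0\le\log\Delta. \tag{4}$$
The bounds hold because $\pi^kg_0(\delta-\phi(g_0))=\mathbb E[\mathbf 1_{S^c}\,g\phi(g)]\ge0$.

Substituting $q=e^{-t}$ gives, for any set $R$,
$$f(R)=\max_{t\ge0}\Phi_R(t),\qquad \Phi_R(t)=\mathbb E\big[\mathbf 1_R\,(\Lambda(g)-\Lambda(g-t))\big].$$
Let $G=\|g\|_\infty$. The maximum is attained in $[0,G]$. On that interval, (2) places $-\Phi_R''$ within a factor $e^{2G}$ of $v\,\mathbb P(R)$. Also $\Phi_R(0)=0$ and $\Phi_R'(0)=\langle\phi(g),\mathbf 1_R\rangle$. Hence
$$e^{-G}\,\frac{\langle\phi(g),\mathbf 1_R\rangle_+}{\sqrt{\mathbb P(R)}}\le\sqrt{2vf(R)}\le e^{G}\,\frac{\langle\phi(g),\mathbf 1_R\rangle_+}{\sqrt{\mathbb P(R)}}. \tag{5}$$
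The lower bound uses $t=\Phi_R'(0)_+/(ve^{2G}\mathbb P(R))$, which is at most $G$ because $\phi(G)\le vGe^G$.

Let $\chi_j=(\mathbf 1\{X_j\in S_j\}-\pi)/(sc)$ for $j\le k$. The products $\chi_I=\prod_{j\in I}\chi_j$ are orthonormal, and $\mathbf 1_S=\pi^k\prod_j(1+\sqrt\lambda\,\chi_j)$. Thus $h=\pi^k\sum_{|I|\le d}\lambda^{|I|/2}\chi_I$. The function $\sqrt\lambda\,\chi_j$ equals $\lambda$ when trait $j$ is present and $-1$ when it is absent. Therefore, for $R$ pure of type $(a,b)$,
$$\|h\|^2=\pi^{2k}N=\pi^k\tau,\qquad h|_S=\tau,\qquad \langle h,\mathbf 1_R\rangle=\pi^k\sqrt{\mathbb P(R)}\,A(a,b). \tag{6}$$

### Proof of Theorem 1

By (3), $\mathbb E\phi(g)=\delta\pi^k>0$. So $G>0$, and by (5) the whole population has a positive score.

Put $\epsilon_0=1-e^{-G}$. For $|t|\le G$, (2) gives
$$t\phi(t)\ge v|t|(1-e^{-|t|})\ge vt^2\epsilon_0/G.$$
Since $\mathbb E[g\phi(g)]=\delta\langle h,g\rangle\le\delta\|h\|\|g\|$, we obtain
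$$\|g\|\le\kappa\|h\|\,G/\epsilon_0. \tag{7}$$
Cauchy–Schwarz in the basis $\chi_I$ gives $G\le\sqrt{N'}\|g\|$. Together with (6) and (7), this yields $\epsilon_0\le\epsilon\le1/3$.

It follows that $e^G-1-G=\sum_{i\ge2}(1-1/i)\epsilon_0^i\le\epsilon_0^2$. So for $|t|\le G$,
$$|\phi(t)-vt|\le v(e^{|t|}-1-|t|)\le v|t|\epsilon_0^2/G.$$
By (3), $\phi(g)-\delta h=(I-\Pi)(\phi(g)-vg)$. Hence, using (7),
$$\|\phi(g)-\delta h\|\le v\epsilon_0^2\|g\|/G\le\epsilon\,\delta\pi^k\sqrt N.$$
Insert this bound and (6) into (5), and use $e^{-G}\ge1-\epsilon$. ∎

### Proof of Theorem 2 (and associated Lemmas)

**Lemma 1.** *Every reported subgroup contains a pure reported subgroup and is contained in one.*

*Proof.* Let $R$ be reported, with optimal $t$. Then $R$ maximizes $\Phi_R(t)$ over rectangles, and the maximum is positive. With the other sides held fixed, $\Phi_R(t)$ is linear in the probabilities of $R_j\cap S_j$ and $R_j\setminus S_j$.

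Suppose $R_j$ contains a nonempty proper part of one of the blocks $S_j$ and $V_j\setminus S_j$. Optimality forces that block's coefficient to vanish, so the block can be filled or emptied without changing $\Phi_R(t)$. Always filling, or always emptying, produces the two pure subgroups. ∎

**Lemma 2.** *Let $\omega_a=A(a+1,0)/A(a,0)$.*

- *(a) If $a\ge d$, then $\omega_a<s(a+1)/(a+1-d)$.*
- *(b) If $a(1-s)<d-1$, then $\omega_a>1$.*
- *(c) For fixed $\pi$ and $\eta>0$, and large $d$, $\omega_a-1$ is bounded below by a positive constant whenever $a(1-s)\le(1-\eta)d$.*

*Proof.* For $a<d$ we have $\omega_a=1/s$, so assume $a\ge d$. Put $t_j=\binom aj\lambda^j$, $N_i=\sum_{j\le i}t_j$, and $\varrho=N_{d-1}/N_d$. Pascal's rule gives $\omega_a=u(\varrho)$.

The ratios $t_{j-1}/t_j$ strictly increase in $j$. Hence $N_{i-1}/N_i$ increases in $i$, and
$$\varrho<\frac{t_{d-1}}{t_d}=\frac{d}{\lambda(a+1-d)}.$$
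This proves (a). It also gives
$$J:=\sum_{j\le d}(d-j)\frac{t_j}{N_d}=\sum_{i<d}\frac{N_i}{N_d}\le\frac{\varrho}{1-\varrho}.$$

Summing the identity $(ac^2-j)t_j=s^2\big((j+1)t_{j+1}-jt_j\big)$ over $j\le d$ gives $ac^2-d+J=c^2(a-d)(1-\varrho)$. Since $s\omega_a=1-c^2(1-\varrho)$, this rearranges to
$$(a-d)(\omega_a-1)=d-a(1-s)-J/s.$$

Note that $u(r_u)=1$. If $\omega_a\le1$, then $\varrho\le r_u$ and $J\le s$, so $a(1-s)\ge d-1$. This proves (b).

For (c), we may assume $\omega_a\le(1+1/s)/2$. Then $\varrho$ is bounded away from 1, so $J=O(1)$. The right side above is at least $\eta d-O(1)$, while $a-d=O(d)$. ∎

*Proof of Theorem 2.* For $\pi\ge1/2$, the series $(u(z)-w(z))/(1-z)$ has constant term $s-c\ge0$, and all its other coefficients equal $1/s-2c\ge0$. Since $u^b-w^b=(u-w)\sum_iu^iw^{b-1-i}$, we have for $b\ge1$
$$A(a,b)<[z^{\le d}]\,u^aw^b\le[z^{\le d}]\,u^{a+b}=A(a+b,0).$$
The first inequality is strict because of the coefficient of $z$.

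So every type that maximizes $A$ subject to $a+b\le k$ has $b=0$. Its $a$ satisfies the stated bounds, by Lemma 2(a) at $a-1$ and Lemma 2(b) at $a$.

As $\Delta\to1$, $\epsilon\to0$ uniformly in $p$. By Theorem 1, for $\Delta$ near 1 every pure reported subgroup has a maximizing type. Lemma 1 extends the conclusion to all reported subgroups. ∎

### Proof of Theorem 3 (and associated Lemmas)

Here $\pi<1/2$ is fixed, so $s<c$. Let $B(a,b)=[z^d]\,u(z)^aw(-z)^b$. Since $w(-z)=c(1-z)$,
$$A(a,b+1)=c\,B(a,b),\qquad 0\le B(a,0)\le A(a,0). \tag{8}$$
Note that $B(a,b)=0$ when $a+b<d$.

**Lemma 3.** *For large $d$, uniformly in $m=a+b\ge d$:*

- *(a) If $b\le a$, then $|B(a,b)|\le\max_{a'\le m}B(a',0)$.*
- *(b) If $b\ge a$, then $|B(a,b)|\le e^{o(m)}\,r^{-d}w(r)^m$ for all $0<r\le r_+$.*

*Proof.* Write $U=u(z)$, $W=w(-z)$, and $B_b=B(m-b,b)$.

*Contour bounds.* Let $r_-=s(c-s)/(c(c+s))$. Direct calculation gives
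$$|U|^2+|W|^2=1+\lambda|z|^2,\qquad u(r_-)=w(-r_-)=\frac1{c+s},\qquad w(r_+)=-u(-r_+)=\frac1{c-s}.$$
On $|z|=r_-$ we therefore have $|U|\le u(r_-)$ and $|UW|\le u(r_-)^2$. On $|z|=r_+$ we have $|W|\le w(r_+)$ and $|UW|\le w(r_+)^2$. Cauchy's estimate gives
$$|B_b|\le r_-^{-d}u(r_-)^m\quad(b\le m/2),\qquad |B_b|\le r_+^{-d}w(r_+)^m\quad(b\ge m/2). \tag{9}$$

*A recurrence.* We have $zU'=c^2U-scW$ and $zW'=s^2W-scU$. Applying $z\,\partial_z$ to $U^{m-b}W^b$ gives
$$(m-b)B_{b+1}+bB_{b-1}=m\gamma_bB_b,\qquad \gamma_b=\frac{(m-b)c^2+bs^2-d}{m\,sc}, \tag{10}$$
with $B_{-1}=B_{m+1}=0$. The linear function $\gamma_b$ decreases in $b$, and $\gamma_{m/2}$ has the sign of $m/2-d$. Also $B_0/|B_m|=\lambda^{d-m/2}$.

Let $\nu_b=\max(|B_b|,|B_{b-1}|)$. We use two facts.

- **(F1)** If $|\gamma_b|>1$ for $b_1<b<b_2$, then the maximum of $|B_b|$ on $[b_1,b_2]$ is attained at an endpoint.
- **(F2)** If $|\gamma_b|\le1$ for $b_1\le b\le b_2\le m/2$, then $\nu_{b_2}\le e^{o(m)}\nu_{b_1}$. The mirror statement holds when $b$ decreases toward $m/2$.

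Fact (F1) is immediate from (10). For (F2), consider the transfer matrix
$$M_b=\begin{pmatrix}\dfrac{m\gamma_b}{m-b}&-\dfrac b{m-b}\\[2mm]1&0\end{pmatrix}.$$
It has determinant in $[0,1]$ and $|\operatorname{tr}M_b|\le1+\det M_b$, so its spectral radius is at most 1. Since $\|M_b\|<3$, Schur triangularization gives $\|M_b^\ell\|\le1+3\ell$.

Consecutive matrices differ by $O(1/m)$. For fixed $\ell$ and large $m$, a product of $\ell$ consecutive matrices thus has norm at most $2+3\ell$. The whole product has norm at most $3^\ell(2+3\ell)^{m/\ell}$. As $\ell$ is arbitrary, (F2) follows. The substitution $b\mapsto m-b$ preserves the form of (10), which gives the mirror statement.

*Part (a).* Let $\rho_0=c(c-s)<1-s$. The unique minimizer of $u(r)r^{-\rho_0}$ is $r_-$, which differs from $r_u$. By continuity, we can fix $\rho_1\in(\rho_0,1-s)$ with $u(r_-)r_-^{-\rho_1}<r_u^{-\rho_1}$.

Suppose $d/m\le\rho_1$. Since $u(r_-)<1$, (9) gives $|B_b|\le(\theta/r_u)^d$ for a constant $\theta<1$. For $a'=\lfloor d/(1-s)\rfloor\le m$,
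$$B(a',0)=r_u^{-d}\,\mathbb P(\mathrm{Bin}(a',1-s)=d)\ge\frac{r_u^{-d}}{a'+1},$$
because $d$ is a mode. This proves (a) in this case.

Suppose instead that $d/m>\rho_1$. Then $-s/c\le\gamma_0\le(c^2-\rho_1)/(sc)<1$. So there are constants $0<\eta<1/2$ and $\theta<1$ for which (10) gives $|B_{b+1}|\le\theta\nu_b$ whenever $b\le\eta m$. On this range $|B_b|\le B_0$, and $\nu_{\lfloor\eta m\rfloor}\le e^{-\Omega(m)}B_0$.

Let $b_2$ be the largest integer $b\le m/2$ with $\gamma_b\ge-1$. By (F2), $|B_b|\le B_0$ for all $b\le b_2$. If $b_2<\lfloor m/2\rfloor$, then $\gamma_{m/2}<0$, so $|B_m|\le B_0$. Then (F1) on $[b_2,m]$ completes the proof.

*Part (b).* If $d/m\ge s(c+s)=r_+/(1+r_+)$, then $r^{-d}w(r)^m$ decreases on $(0,r_+]$, and (9) suffices.

Otherwise $|\gamma_m|<1$. Let $b_2$ be the smallest integer $b\ge m/2$ with $\gamma_b\le1$. By (F2), $|B_b|\le e^{o(m)}|B_m|$ for $b\ge b_2$. If $b_2>\lceil m/2\rceil$, then $\gamma_{m/2}>0$, so $B_0\le|B_m|$, and (F1) extends the bound to $[0,b_2]$. Finally, $|B_m|=c^m\binom md\le r^{-d}w(r)^m$ for every $r>0$. ∎

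**Lemma 4.** *The function $\mathcal G-\mathcal U$ is positive on $(0,\rho^*)$ and negative on $(\rho^*,1)$, and (1) holds.*

*Proof.* We have $r_w<r_u<r_+$. Indeed $r_u<s<r_+$, and the inequality $w(r_u)>1=w(r_w)$ reduces to $s^2<1/2$.

Let $x=\rho/(1-\rho)$. The minimizer $r_{\mathcal G}$ is $x$ clipped to $[r_w,r_+]$. The minimizer $r_{\mathcal U}$ is $x/\lambda$ clipped to $[r_u,1]$. Moreover $(\mathcal G-\mathcal U)'=\log(r_{\mathcal U}/r_{\mathcal G})$.

Thus $\mathcal G-\mathcal U$ starts at 0, strictly increases while $x<r_u$, strictly decreases while $r_u<x<r_+$, and is convex afterwards. Its value at $\rho=1$ is $\log(c/(c+s))<0$. This gives a unique root and the stated signs.

If $s\ge1/2$, then $\mathcal G(1/2)=\mathcal U(1/2)=\log2c$, so $\rho^*=1/2$.

Now let $s<1/2$, so that $\mathcal U(\rho)=\rho\log\frac{1+s}s$ for $\rho\le1/2$. We must show that
$$\min\frac{w(r)^2}r<\frac{1+s}s<\min\frac{w(r)^3}r,$$
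with both minima over $[r_w,r_+]$.

- *Left inequality, $r_+\ge1$.* At $r=1$, it reduces to $4s(1-s)<1$.
- *Left inequality, $r_+<1$.* Here $s<0.39$. At $r=r_+$, it reduces to $c<(1+s)(1-2s^2)$. This follows from $c\le1-s^2/2$ and $1-\frac32s-2s^2>0$.
- *Right inequality, $s\le1/4$.* Here $r_+<1/2$, so the minimum is at $r_+$ and equals $c/\big(s(1-2s^2)(c-s)\big)$. Now use $(1+s)(c-s)<c$.
- *Right inequality, $1/4\le s<1/2$.* The minimum is at least $27c^3/4$. The function $27c^3s/(4(1+s))$ is log-concave in $s$, and exceeds 1.2 at both $s=1/4$ and $s=1/2$.

Finally, for $s\le1/4$,
$$\rho^*=\frac{\log w(r_+)}{\log(r_+/r_u)}=\frac{s+O(s^2)}{3s+O(s^2)},$$
which tends to $1/3$ as $s\to0$. ∎

**Lemma 5.** *Let $d/k\to\rho\in(0,1)$, and restrict to $a+b\le k$.*

- *(a) $A^\circ:=\max_aA(a,0)=e^{k\mathcal U(\rho)+o(k)}$.*
- *(b) If $b>a$, then $|A(a,b)|\le e^{k\mathcal G(\rho)+o(k)}$.*
- *(c) If $d$ is even or $\rho>\pi$, then $\max_{b\ge1}A(a,b)\ge e^{k\mathcal G(\rho)-o(k)}$.*

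*Proof.* (a) For $r\in[r_u,1]$, we have $A(a,0)\le r^{-d}u(r)^a\le r^{-d}u(r)^k$. For the lower bound, apply Stirling's formula to the single term $s^a\binom aj\lambda^j$, with $a=\min(k,\lfloor d/(1-s)\rfloor)$ and $j=\min(d,\lfloor c^2k\rfloor)$.

(b) Combine (8), Lemma 3(b), and the bound $w\ge1$ on $[r_w,r_+]$.

(c) Suppose $\rho\le\pi$ and $d$ is even. Apply Stirling's formula to $A(0,m+1)=c^{m+1}\binom md$, with $m=\min(k-1,\lfloor d/(1-c)\rfloor)$.

Now suppose $\rho>\pi$. Take $m=k-1$, and let
$$K(\zeta)=\sum_b\binom mb\zeta^{m-b}B_b=[z^d](\zeta U+W)^m=\binom md(c+s\zeta)^{m-d}\Big(\frac{c^2\zeta}s-c\Big)^d.$$
Fix $0<\zeta<c/s$. Since $|B_b|=2(B_b)_+-B_b$,
$$|K(-\zeta)|\le2(1+\zeta)^m\max_b(B_b)_+-K(\zeta).$$
If $\zeta\ge s/c$, then $K(\zeta)\ge0$. Otherwise, convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\log\Big|\frac{K(\zeta)}{K(-\zeta)}\Big|=2(m-d)\operatorname{artanh}\frac{s\zeta}c-2d\operatorname{artanh}\frac{c\zeta}s\le2\Big(\frac{m-d}\lambda-d\Big)\operatorname{artanh}\frac{c\zeta}s.$$
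This tends to $-\infty$ because $\rho>\pi$. In both cases, for large $k$,
$$\max_bB_b\ge\frac{|K(-\zeta)|}{4(1+\zeta)^m}. \tag{11}$$

If $\rho\le s(c+s)$, let $\zeta\to0$ after $k\to\infty$. The exponential rate in (11) tends to that of $c^m\binom md$, which is $\mathcal G(\rho)$.

If $\rho>s(c+s)$, use the identity
$$(c-s\zeta)+r_+(c+c^2\zeta/s)=(1+\zeta)\,w(r_+).$$
As $\zeta$ runs from 0 to $c/s$, the second summand's share of the total runs from $s(c+s)$ to 1. Choose $\zeta$ so that this share is $\rho$. The right side of (11) becomes
$$\tfrac14\,r_+^{-d}\,w(r_+)^m\,\mathbb P(\mathrm{Bin}(m,\rho)=d)=e^{k\mathcal G(\rho)-o(k)}.$$
Now apply (8). ∎

*Proof of Theorem 3.* By passing to subsequences, we may assume that $\tau\to0$ or that $\tau$ is bounded away from 0. By Lemma 1, it suffices to treat pure reported subgroups.

*Case 1: $\tau\to0$.* Since $N'=N$, we have $\epsilon=\kappa\tau\to0$ and
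$$\epsilon\sqrt N=\kappa\sqrt\tau\,A(k,0)=o(A^\circ).$$
By Theorem 1, a reported type satisfies $A(a,b)\ge(1-o(1))\max A$. Types with $1\le b\le a+1$ are excluded, since (8) and Lemma 3(a) give $A(a,b)\le cA^\circ$ for them.

Let $\rho<\rho^*$. If $d$ is even or $\rho>\pi$, Lemmas 4 and 5 show that $\max A/A^\circ\to\infty$.

The remaining possibility is $\rho\le\pi\le3/8$. Then $\pi<\min(\rho^*,1-s)$, and we choose $\rho'$ strictly between these two numbers. Apply Lemma 5(c) with $k'=\lfloor d/\rho'\rfloor\le k$ in place of $k$. Since $\mathcal U$ is linear on $[0,1-s]$, we have $k'\mathcal U(\rho')=k\,\mathcal U(\rho)+o(k)$. Since $\mathcal G(\rho')>\mathcal U(\rho')$, again $\max A/A^\circ\to\infty$.

Thus $b=0$ is also excluded, which leaves $b\ge a+2$. This proves part 1.

Let $\rho>\rho^*$. Lemmas 4 and 5 exclude $b>a$, so $b=0$. Fix $\eta>0$. Comparison with $a-1$, using Lemma 2(a), excludes $a(1-s)\ge(1+\eta)d$. Comparison with $a+1$, using Lemma 2(c), excludes $a(1-s)\le(1-\eta)d$ unless $a=k$. This proves parts 2 and 3.

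*Case 2: $\tau$ is bounded away from 0.* The law of large numbers forces $\rho\ge c^2>\max(\rho^*,1-s)$. So we must show that only $S$ is reported.

For large $k$, each event "exactly $j$ traits are absent", with $j\ge1$, has probability $\binom kj\lambda^j\pi^k\ge k\pi^k$. The function $g$ is constant on each such event. Therefore (4) gives
$$\sup_{S^c}|g|=o(1),\qquad\|g\mathbf 1_{S^c}\|=O(s^k).$$
Hence $\phi(g)=vg+\beta\mathbf 1_S+\vartheta$, where $\beta=\phi(g_0)-vg_0=O(g_0^2)$ and $\|\vartheta\|=o(s^k)$. Applying $\Pi$ and using (3),
$$vg=(\delta-\beta)h-\Pi\vartheta,\qquad \phi(g)=(\delta-\beta)h+\beta\mathbf 1_S+(I-\Pi)\vartheta. \tag{12}$$
Averaging the first identity over $S$ gives $vg_0=(\delta-\beta)\tau+o(1)$. So $g_0$ is bounded away from 0, and $f(S)=\pi^k\Lambda(g_0)=\Omega(\pi^k)$.

Let $R\ne S$ be pure of type $(a,b)$, and put $R'=R\setminus S$. We claim that, uniformly in $R$,
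$$|\langle h,\mathbf 1_{R'}\rangle|=o(s^k)\sqrt{\mathbb P(R')}. \tag{13}$$
First note that $B(a',0)=s^{-a'}\mathbb P(\mathrm{Bin}(a',c^2)=d)=O(s^{-a'}/\sqrt d)$.

- If $b\ge1$, Lemmas 3(a) and 5(b) give $|A(a,b)|=o(s^{-k})$, because $\mathcal G(\rho)<\mathcal U(\rho)=-\log s$. Then (6) gives (13).
- If $b=0$, then $R'$ is a disjoint union of pure subgroups of types $(a',1)$, for $a\le a'<k$. By (6) and (8), each has inner product $O(\pi^k/\sqrt d)$ with $h$. Also $\mathbb P(R')\ge c^2s^{2a}$. Since $(k-a)s^{k-a}$ is bounded, (13) follows.

By (5), (12), and (13), $f(R')=o(\pi^k)$. This settles $b\ge1$.

For $b=0$, we have
$$\Phi_R(t)=f(S)-\pi^k\Lambda(g_0-t)+\Phi_{R'}(t).$$
If $t\le g_0/2$, this is at most $f(S)-\pi^k\Lambda(g_0/2)+o(\pi^k)<f(S)$. If $t>g_0/2$, then $\Phi_{R'}(t)<0$ for large $k$, because $g=o(1)$ on $R'$. In either case $\Phi_R(t)<f(S)$, so $f(R)<f(S)$. ∎

### Proofs of Theorem 4 and Proposition 1

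*Proof of Theorem 4.* Since $\psi_R\in\mathcal L_d$, (3) gives the exact identity
$$\mathbb E\,T(R)=\langle\phi(g),\psi_R\rangle=\delta\|h\|\,\langle\psi_S,\psi_R\rangle.$$

*Separation.* Suppose $R_j\ne S_j$. Let $\mathcal M$ be the span of products of a function of $X_j$ with a function of at most $d-1$ other attributes. Then $\mathcal L_{d-1}\subseteq\mathcal M\subseteq\mathcal L_d$.

By independence, the projections of $\psi_S$ and $\psi_R$ onto $\mathcal M$ are $\mathbf 1_{S_j}$ and $\mathbf 1_{R_j}$, each multiplied by a function of the other attributes. The squared cosine between these two indicators is
$$\frac{\mathbb P(R_j\cap S_j)^2}{\mathbb P(R_j)\,\mathbb P(S_j)}\le1-\mu.$$
The projection of $\psi_S$ onto $\mathcal L_{d-1}$ has squared norm
$$1-\binom kd\frac{\lambda^d}N\ge\frac d{d+\lambda k}\ge\frac{\pi d}k.$$
Therefore $\|\psi_S-\psi_R\|^2\ge\mu\pi d/k$.

*Upper bound.* On one block, $T(S)-T(R)$ has mean $\frac12\delta\|h\|\,\|\psi_S-\psi_R\|^2$ and variance at most $\|\psi_S-\psi_R\|^2/n$. By Chebyshev's inequality and (6), it is positive with probability at least $3/4$. Likewise, $T(S)$ has mean $\delta\|h\|\ge4/\sqrt n$ and variance at most $1/n$, so it exceeds $2/\sqrt n$ with probability at least $3/4$.

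By Hoeffding's inequality, each of the $|rect(X)|$ required majorities fails with probability at most $e^{-L/8}$. A union bound proves recovery.

With correct predictions, every $T(R)$ has mean 0, and exceeds $2/\sqrt n$ with probability at most $1/4$. The same union bound applies.

*Lower bound.* Consider the unbiased population whose true probabilities are $\tilde p$. It is an order-$d$ logistic population, and it produces the same predictor $\tilde p$. The Kullback–Leibler divergence from our test distribution to its test distribution is
$$\mathbb E\Lambda(g)\le\mathbb E[g\phi(g)].$$

For $\pi\le1/2$ we have $\epsilon=\kappa\tau$. If $\epsilon\le1/3$, then $G/\epsilon_0<2$, and (7) bounds the divergence by $\delta\|h\|\|g\|\le2\delta^2\pi^k\tau/v$. If $\epsilon>1/3$, then (4) bounds it by $\delta\pi^k\log\Delta\le3(\log\Delta)\,\delta^2\pi^k\tau/v$.

An auditor with both error probabilities at most $1/3$ needs total variation distance at least $1/3$. By Pinsker's inequality, $|D|\,\mathbb E\Lambda(g)\ge2/9$, which gives the bound. ∎

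*Proof of Proposition 1.* Let $p(x)$ and $p_\Delta(x)$ be the true and training probabilities. The stated expectation equals
$$\sum_{x:\,x_j=\ell}\tilde f_X(x)\big(\tilde p(x)-p(x)\big).$$
Since $\mathbf 1\{X_j=\ell\}\in\mathcal L_d$, the likelihood equations let us replace $\tilde p$ by $p_\Delta$ in this sum. The difference $p_\Delta-p$ is positive on $S$ and zero elsewhere. By full support, the sum is positive if $\ell\in S_j$ and zero otherwise. ∎
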